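\documentclass[preprint,3p,number,nopreprintline]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\nx}[1]{\|#1\|_{\cX}}

\begin{document}
\begin{frontmatter}

\title{Self-Bootstrap EPR: A Short Proof of Local Convergence\\
with One Weighted Neumann Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The landscape $U=-D\log p$ of a diffusion with stationary density $p$ can be
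computed by repeatedly minimizing the entropy production rate (EPR) loss under
the current estimate of $p$. Zhao, Liu, Lin and Li proved that this
self-bootstrap iteration converges locally and geometrically in $C^{2,\alpha}$
when its linearization has norm less than one. We give a shorter proof of their
theorem, with the same norm, radius and rate. One application of the Fredholm
alternative inverts the Neumann operator for every weight. This produces each
update directly as a classical solution, and the triangle inequality then bounds
its error. The argument needs no weak solutions, no Neumann series, and no
recovery of the original equation from a projected one. It also shows that the
update preserves the H\"older class at any distance from the true landscape.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

An energy landscape records the long-time behavior of a noisy system in one
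scalar function, whose wells mark the states that the system prefers. The idea
goes back to Waddington \citep{Waddington57}, and Wang et al.~\citep{Wang08}
developed it quantitatively for driven biochemical networks. For the reflected
diffusion
\begin{equation}
 \mathrm{d}X_t=F(X_t)\,\mathrm{d}t+\sqrt{2D}\,\mathrm{d}B_t,
 \qquad X_t\in\Omega\subset\R^d,
 \label{eq:sde}
\end{equation}
with noise level $D>0$ and stationary density $p$, the landscape is
$U=-D\log p$. Away from detailed balance there is in general no formula for $U$
in terms of $F$.

Zhao, Zhang and Li \citep{zhao2024nsr} characterized $U$ as the minimizer of
the entropy production rate (EPR) loss $V\mapsto\int p\,|F+\nabla V|^2$. Since
this loss involves the unknown $p$, the EPR-NF method of Zhao, Liu, Lin and Li
\citep{zhao2026eprnf} substitutes the Gibbs density of the current potential,
minimizes, and repeats. Each step is a linear problem with a frozen
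coefficient, as in the Ka\v{c}anov iteration for quasilinear equations
\citep{heid2020}. The main theorem of EPR-NF
\citep[Theorem~4]{zhao2026eprnf} gives local geometric convergence of this
iteration with explicit constants.

The proof in \citep{zhao2026eprnf}, the only one we know, contains three
existence arguments. The update is first found in $H^1$ by Lax--Milgram. Next,
the Neumann operator with weight $p$ is inverted in H\"older spaces, using a weak
solution, regularity, interpolation and a contradiction argument. Finally, a
classical candidate for the update is built by a Neumann series. The candidate
is only known to solve a projected equation, so a further argument is needed to
identify it with the update.

We replace the three existence arguments by one. The frozen problem satisfies
its compatibility condition automatically in its own weight, so we solve it in
that weight. We pass to the weight $p$ only to estimate a solution that is
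already known. This leads to two results:
\begin{itemize}[leftmargin=*,itemsep=2pt]
 \item We prove the convergence theorem of \citep{zhao2026eprnf} with its
 original constants. The only elliptic theorem that we quote concerns the
 constant-coefficient operator $1-\Delta$.
 \item We show that the update stays in the same H\"older class for every
 admissible input, with no smallness condition on the error or the current.
\end{itemize}
The convergence statement, its constants and the error equation
\eqref{eq:error} are due to \citep{zhao2026eprnf}, and the orthogonality argument
for minimality is that of \citep{zhao2024nsr}. Our use of the Fredholm
alternative is classical and follows Nardi's treatment of the unweighted
Neumann problem \citep{nardi2014neumann}. The contribution here is the shorter
route to the theorem.

Section~\ref{sec:setup} fixes the notation and lists the classical facts we
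use. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:discussion} compares the two arguments. Complete proofs are
given in \ref{app:proofs}.

\section{Mathematical Setup and Classical Tools}
\label{sec:setup}

All integrals are over $\Omega$ with respect to Lebesgue measure, and all
H\"older spaces are over $\overline\Omega$. The outward unit normal is $n$.

\begin{assumption}
\label{ass:main}
Let $D>0$ and $\alpha\in(0,1)$. The domain $\Omega$ is bounded, connected and of
class $C^{2,\alpha}$, and $F\in C^{1,\alpha}$. The probability density
$p\in C^{2,\alpha}$ is positive on $\overline\Omega$ and satisfies
\begin{equation}
 \nabla\cdot(pF-D\nabla p)=0\quad\text{in }\Omega,
 \qquad (pF-D\nabla p)\cdot n=0\quad\text{on }\partial\Omega.
 \label{eq:fpe}
\end{equation}
\end{assumption}

This is the hypothesis of \citep{zhao2026eprnf}, except that we do not need to
assume that $p$ is unique.

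\subsection{The self-bootstrap iteration}

Write $U=-D\log p$ and $\bar U=U-\int pU$. We give the $C^{2,\alpha}$ norm to the
Banach spaces
\[
 \cN=\{u\in C^{2,\alpha}:\partial_nu=0\text{ on }\partial\Omega\},
 \qquad
 \cX=\Bigl\{u\in\cN:\int pu=0\Bigr\}.
\]
For a potential $W$ and a density $\rho$, let
\[
 q_W=\frac{e^{-W/D}}{\int e^{-W/D}},
 \qquad
 \cL(V;\rho)=\int\rho\,|F+\nabla V|^2 .
\]
The iteration is
\begin{equation}
 W_{k+1}=\cS(W_k),
 \qquad
 \cS(W)=\underset{V\in H^1(\Omega),\ \int pV=0}{\arg\min}\ \cL(V;q_W).
 \label{eq:iteration}
\end{equation}

\subsection{The weighted divergence}

A \emph{weight} is a probability density $\rho\in C^{2,\alpha}$ that is positive
on $\overline\Omega$. A vector field $w\in C^{1,\alpha}$ is \emph{tangent} if
$w\cdot n=0$ on $\partial\Omega$. Define
\begin{equation}
 \delta_\rho w=-\rho^{-1}\nabla\cdot(\rho w)
   =-\nabla\cdot w-\nabla\log\rho\cdot w,
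 \qquad
 \cA_\rho u=\delta_\rho\nabla u .
 \label{eq:delta}
\end{equation}
For tangent $w$, the divergence theorem gives
\begin{equation}
 \int\rho\,\phi\,\delta_\rho w=\int\rho\,w\cdot\nabla\phi,
 \qquad\phi\in H^1(\Omega).
 \label{eq:green}
\end{equation}
The choice $\phi=1$ shows that
\begin{equation}
 \delta_\rho w\in\cY_\rho:=\Bigl\{f\in C^{0,\alpha}:\int\rho f=0\Bigr\}.
 \label{eq:compatible}
\end{equation}
In this notation, \eqref{eq:fpe} says that the current velocity
$v=F+\nabla U\in C^{1,\alpha}$ is tangent and that $\delta_pv=0$.

\subsection{Three classical facts}

An isomorphism means a bounded linear bijection between Banach spaces. Its
inverse is bounded by the open mapping theorem. We use the following results
for $\Omega$ as in Assumption~\ref{ass:main}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
 \item\label{f:laplace} The operator $1-\Delta:\cN\to C^{0,\alpha}$ is
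 bijective, and hence an isomorphism
 \citep[Theorem~5.2 in the arXiv version]{nardi2014neumann}. For $d=1$ this is
 an explicitly solvable ordinary differential equation.
 \item\label{f:compact} The inclusion $C^{1,\alpha}\subset C^{0,\alpha}$ is
 compact \citep[Lemma~6.36]{GT}.
 \item\label{f:fredholm} An injective operator that differs from an isomorphism
 by a compact operator is an isomorphism. This is the Fredholm alternative
 \citep[Theorem~5.3]{GT}.
\end{enumerate}

\section{Theoretical Analysis}
\label{sec:theory}

We state one linear result, then the convergence theorem, and then two
consequences. Assumption~\ref{ass:main} is in force throughout.

\subsection{Every weight has a Neumann inverse}

\begin{proposition}
\label{prop:inverse}
For every weight $\rho$, the operator $\cA_\rho:\cX\to\cY_\rho$ is an
isomorphism.
\end{proposition}

The domain $\cX$ is the same for all weights, and only the range moves with
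$\rho$. The case $\rho=p$ defines the constants of the theorem, while the case
$\rho=q_W$ constructs the update.

\subsection{Local convergence from a one-step inequality}

Following \citep{zhao2026eprnf}, define $\cR:C^{0,\alpha}\to\cX$ and
$\cB:\cX\to\cX$ by
\begin{equation}
 \cR f=\cA_p^{-1}\Bigl(f-\int pf\Bigr),
 \qquad
 \cB h=-\frac1D\cA_p^{-1}(v\cdot\nabla h)=-\frac1D\cR(v\cdot\nabla h).
 \label{eq:operators}
\end{equation}
Here $v\cdot\nabla h\in\cY_p$ by \eqref{eq:green}, because $\delta_pv=0$. Both
operators are bounded by Proposition~\ref{prop:inverse}. Fix any constant
$C_{\mathrm H}$ such that
$\|\nabla h\cdot\nabla g\|_{C^{0,\alpha}}\le C_{\mathrm H}\nx h\nx g$ on $\cX$,
and set
\[
 b=\|\cB\|,\qquad c=\|\cR\|\,C_{\mathrm H}/D .
\]

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item For every $h\in\cX$, the minimizer $\cS(\bar U+h)$ exists and is unique.
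It equals $\bar U+g$, where $g\in\cX$ and
\begin{equation}
 \nx g\le b\nx h+c\nx h\nx g .
 \label{eq:one-step}
\end{equation}
\item Suppose that $b<\kappa<1$, and let $r>0$ satisfy $cr<1$ and
$b/(1-cr)\le\kappa$. If $W_0\in\bar U+\cX$ and $\nx{W_0-\bar U}\le r$, then all
iterates \eqref{eq:iteration} lie in $\bar U+\cX$ and
\begin{equation}
 \nx{W_k-\bar U}\le\kappa^k\nx{W_0-\bar U}.
 \label{eq:rate}
\end{equation}
Moreover, $-D\log q_{W_k}\to U$ and $q_{W_k}\to p$ in $C^{2,\alpha}$.
\end{enumerate}
\end{theorem}

Part (ii) is \citep[Theorem~4]{zhao2026eprnf}. For $q=q_{\bar U+h}$, the update
is determined by $\delta_q(v+\nabla g)=0$. Written in the weight $p$, this
equation reads
\begin{equation}
 \cA_pg=-\frac1D\,v\cdot\nabla h-\frac1D\,\nabla h\cdot\nabla g .
 \label{eq:error}
\end{equation}
Its two terms give the two terms of \eqref{eq:one-step}. Since $\nx g$ is
already known to be finite, the second can be absorbed into the left-hand side.

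\subsection{Fixed points and approximate updates}

The fixed-point and perturbation conclusions of
\citep[Theorem~3 and Corollary~5]{zhao2026eprnf} follow as well. They play no
part in the proof of Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:consequences}
For any value of $b$, the only fixed point of $\cS$ in $\bar U+\cX$ is
$\bar U$. Under the hypotheses of Theorem~\ref{thm:main}\textup{(ii)}, let
$W_{k+1}=\cS(W_k)+e_k$ with $e_k\in\cX$ and
$\nx{e_k}\le\eta_k\le(1-\kappa)r$. Then
\begin{equation}
 \nx{W_k-\bar U}
 \le\kappa^k\nx{W_0-\bar U}+\sum_{j=0}^{k-1}\kappa^{k-1-j}\eta_j\le r,
 \label{eq:inexact}
\end{equation}
and $\limsup_k\nx{W_k-\bar U}\le(1-\kappa)^{-1}\limsup_k\eta_k$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} lists the steps in which the two proofs differ. Both
expand a square to verify minimality, both use \eqref{eq:error}, and both end
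with the same induction.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of local convergence.}
\label{tab:comparison}
\small
\begin{tabular}{p{0.23\linewidth}p{0.43\linewidth}p{0.24\linewidth}}
\toprule
Task & Proof in \citep{zhao2026eprnf} & Present proof\\
\midrule
Invert $\cA_p$
 & Weak solution, regularity, Schauder estimate with interpolation, and removal
   of the $C^0$ term by contradiction
 & Proposition~\ref{prop:inverse}, by the Fredholm alternative\\
\addlinespace
Construct the update
 & Weighted Poincar\'e inequality and Lax--Milgram
 & The same proposition\\
\addlinespace
Place it in $\bar U+\cX$
 & Neumann series for a projected equation, and a flux argument to recover the
   constant lost by projection
 & No further step\\
\addlinespace
Bound its error
 & Norm of the Neumann series
 & Triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

The main saving comes from the role of \eqref{eq:error}. If this equation is
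used to construct $g$, its right-hand side need not have $p$-mean zero for a
trial function $g$. One must then project, assume that $h$ is small in order to
solve, and show afterwards that the projection did no harm. For the true
update, the right-hand side equals $\cA_pg$ and has $p$-mean zero automatically,
so these steps do not arise.

Schauder theory and compactness still enter through
\ref{f:laplace}--\ref{f:fredholm}. Some elliptic input is needed even to state
the theorem, because $b$ and $c$ involve H\"older norms of a Neumann inverse.
The three quoted facts involve no weight, drift or iteration, and no result of
\citep{zhao2026eprnf} or \citep{zhao2024nsr} is assumed.

\section{Conclusion}
\label{sec:conclusion}

Local convergence of self-bootstrap EPR follows from one weighted Neumann solve
and one norm inequality. The update is a classical solution for every admissible
input, and smallness is used only to contract the error. Like the original
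theorem, the result is local and concerns the population iteration. It does not
address the training of a normalizing flow.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{The linear problem}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Define $T:\cN\to C^{0,\alpha}$ by $Tu=\cA_\rho u+\int pu$. By
\eqref{eq:compatible}, $\int\rho\,Tu=\int pu$. Hence $Tu\in\cY_\rho$ exactly when
$u\in\cX$, and in that case $Tu=\cA_\rho u$. It therefore suffices to show that
$T$ is an isomorphism.

If $Tu=0$, then $u\in\cX$ and $\cA_\rho u=0$. By \eqref{eq:green},
$\int\rho|\nabla u|^2=0$, so $u$ is a constant of $p$-mean zero and vanishes.
Thus $T$ is injective. The difference
\[
 Tu-(1-\Delta)u=-\nabla\log\rho\cdot\nabla u-u+\int pu
\]
is bounded from $\cN$ into $C^{1,\alpha}$, hence compact into $C^{0,\alpha}$ by
\ref{f:compact}. By \ref{f:laplace} and \ref{f:fredholm}, $T$ is an isomorphism.
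\end{proof}

\paragraph{The update and its error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The density $q=q_{\bar U+h}$ is a weight, proportional to $pe^{-h/D}$. Since
$v$ is tangent, $\delta_qv\in\cY_q$ by \eqref{eq:compatible}.
Proposition~\ref{prop:inverse} gives $g\in\cX$ with $\cA_qg=-\delta_qv$. Then the
field
\[
 w=v+\nabla g=F+\nabla(\bar U+g)
\]
is tangent and $\delta_qw=0$. For $\phi\in H^1(\Omega)$, formula
\eqref{eq:green} gives $\int q\,w\cdot\nabla\phi=0$, and so
\[
 \cL(\bar U+g+\phi;q)=\int q|w|^2+\int q|\nabla\phi|^2 .
\]
Therefore $\bar U+g$ is the unique minimizer of $p$-mean zero.

Because $\nabla\log q=\nabla\log p-\nabla h/D$ and $\delta_pv=0$, definition
\eqref{eq:delta} gives
\[
 0=\delta_qw=\delta_pw+\frac1D\nabla h\cdot w
  =\cA_pg+\frac1D\nabla h\cdot(v+\nabla g),
\]
which is \eqref{eq:error}. Applying $\cR$ and using $\cR\cA_pg=g$, we obtain
\[
 g=\cB h-\frac1D\cR(\nabla h\cdot\nabla g).
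\]
Taking norms proves \eqref{eq:one-step}.

(ii) By (i), $h_k=W_k-\bar U$ belongs to $\cX$ for all $k$. If $\nx{h_k}\le r$,
then \eqref{eq:one-step} gives $(1-cr)\nx{h_{k+1}}\le b\nx{h_k}$, so
$\nx{h_{k+1}}\le\kappa\nx{h_k}\le r$. This proves \eqref{eq:rate} by induction.
Finally,
\[
 q_{W_k}=p\,e^{-(h_k+m_k)/D},
 \qquad m_k=D\log\int pe^{-h_k/D},
 \qquad |m_k|\le\|h_k\|_\infty .
\]
Thus $-D\log q_{W_k}-U=h_k+m_k\to0$ in $C^{2,\alpha}$. The exponential is
continuous on the Banach algebra $C^{2,\alpha}$, so $q_{W_k}\to p$ there too.
\end{proof}

\paragraph{The consequences}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
Taking $h=0$ in \eqref{eq:one-step} gives $\cS(\bar U)=\bar U$. Conversely,
suppose that $g=h$ in the proof of part (i), so that $\delta_q(v+\nabla h)=0$.
Apply \eqref{eq:green} first with weight $q$ and $\phi=h$, and then with weight
$p$ and $\phi=q/p$. This is the usual relative entropy computation:
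\[
 \int q|\nabla h|^2=-\int q\,v\cdot\nabla h=D\int p\,v\cdot\nabla(q/p)=0 .
\]
Hence $h$ is constant, and $h=0$ because $\int ph=0$.

For the perturbed iteration put $a_k=\nx{W_k-\bar U}$. As in part (ii),
$a_k\le r$ implies $a_{k+1}\le\kappa a_k+\eta_k\le r$, and \eqref{eq:inexact}
follows by induction. Taking upper limits in the same recursion gives
$(1-\kappa)\limsup_ka_k\le\limsup_k\eta_k$.
\end{proof}

\end{document}
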